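# Tight Semiring Circuit Bounds for Algebraic Decision Tree Counting with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic Decision Tree Counting (ADTC), introduced by Arimura, sums semiring weights over all decision trees of depth at most $\Delta$ on $n$ features that satisfy a constraint. The constraint is evaluated on a tensor with $W$ cells. We study the cost of this task for circuits that add and multiply arbitrary leaf weights. Let $j=\min\{\Delta,\lceil\log_n W\rceil\}$ and $B=Wn^\Delta/(\Delta-j)!$. We show that $O(\Delta2^\Delta B)$ operations suffice over every commutative semiring. Conversely, over the counting and min-plus semirings, error bounds on $d$ groups of at most $m$ records, for which $W=(m+1)^d$, can force $B/(2^\Delta n)^{O(d)}$ operations. The lower bound holds when $n\ge1600\Delta$, $m$ exceeds a fixed polynomial in $2^\Delta n$, and $W\le n^{2^\Delta/100}$. It is unconditional and allows unlimited memory. For each fixed $d$, we also give instances on which min-plus circuits need $m^{2d-o(1)}$ gates to minimize a per-record loss under the $d$ error bounds, although $m^{1+o(1)}$ gates suffice without them.

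## 1 Introduction

Many questions about a *Rashomon set* of accurate decision trees are sums of products over a semiring. Arimura [1] formalized them as *Algebraic Decision Tree Counting* (ADTC). The algorithm EMT of that paper recursively builds a *model behavior tensor*, with one cell for each combination of values of $d$ metrics, and adds up the cells that satisfy the constraint. Its stated running time is $O^*(Wn^{O(\Delta)})$ semiring operations, where $W$ bounds the number of cells.

There are two natural ways to save work in this recursion. Caching identifies paths that test the same literals in different orders, and replaces $n^\Delta$ by about $\binom n\Delta$. Avoiding tensor convolutions replaces $W^2$ by $W$. For additive metrics over the rationals, interpolation gives both savings at once. We show that over general semirings they conflict, and we find the best compromise.

Our results are as follows.

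- **An improved algorithm.** In Sec. 3, we solve ADTC over every commutative semiring with
$$\min\Big\{\binom n\Delta W^{1+\log_n\Delta},\ \ n^\Delta W\Big\}\tag{1}$$
operations, up to a factor $(2^\Delta n)^{O(1)}$ (Theorem 1).

- **A matching lower bound.** In Sec. 4, we prove that (1) is optimal up to a factor $(2^\Delta n)^{O(d)}$ for counting and min-plus circuits with arbitrary leaf weights (Theorem 2). The constraint only bounds the errors on $d$ groups of at most $m$ records. We assume $n\ge1600\Delta$, $m\ge(2^\Delta n)^{C}$ for a constant $C$, and $W\le n^{2^\Delta/100}$. In this range, once $W\ge n^\Delta$, an algorithm that stores $O(\Delta)$ tensors is optimal up to the same factor, even against algorithms with unlimited memory.

- **A quadratic example with per-record losses.** In Sec. 5, we treat weights that factor over records. For each fixed $d$, we give instances on which counting and min-plus circuits have complexity $m^{2d\pm o(1)}$, whereas $m^{d+o(1)}$ operations suffice over the rationals (Theorem 3).

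The lower bounds concern algorithms whose sequence of semiring operations does not depend on the weights being aggregated. This includes EMT and its cached variants. They do not cover branch and bound on the weights, or a single fixed weighting such as plain counting.

### 1.1 Related work

**Dynamic programming for decision trees.** Caching goes back to Mehta and Raghavan [2] and Nijssen and Fromont [3]. It has been combined with several metrics [4, 5] and used to store Rashomon sets [6]. Heile et al. [7] give examples on which particular Rashomon set data structures repeat a subproblem many times. We know of no earlier lower bound for all semiring circuits that accounts jointly for the depth and the tensor volume.

**Budget constraints.** Passing a partial table into a recursive call, instead of convolving two tables, is a known technique for tree knapsack problems [8, 9]. We use it in the form given by Kumabe, Maehara, and Sin'ya [10]. For general decomposable circuits, the usual way of adding a cardinality or knapsack constraint has quadratic overhead [11]. Convolution itself needs quadratically many monotone operations [12], and its min-plus version is conjectured to need nearly quadratic time in general [13]. Those results concern $\Omega(W)$ independent inputs, whereas ADTC may have only $W^{o(1)}$ leaf weights.

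**Semiring lower bounds.** We follow the parse-tree method of Jerrum and Snir [14]. The idea of cutting a binary tree at a size with an alternating binary expansion appears in Hrubeš and Yehudayoff [15]. Here the tree is itself variable, and the main new step is a bound on the probability that a random decision tree is compatible with a given cut (Lemma 4). We also use the entropy proof of Chang's inequality [16] and a collision calculation familiar from random subset sums [17].

## 2 Preliminaries

### 2.1 Basic definitions

Logarithms without a base are binary, and vectors are compared coordinatewise. A *subcube* $\rho\subseteq\{0,1\}^n$ of *codimension* $i$ fixes $i$ features. Fixing one more feature $f$ to $b$ gives $\rho_{f=b}$. The *counting semiring* is $(\mathbb N,+,\times)$, and the *min-plus semiring* is $(\mathbb N\cup\{\infty\},\min,+)$. We write $\mathbf 0$ and $\mathbf 1$ for the zero and unit of a semiring.

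### 2.2 Decision trees and model behavior tensors

A sample $S$ is a set of records, each with a feature vector in $\{0,1\}^n$ and a binary label. Different records may have the same feature vector. The records in a subcube $\lambda$ form $S_\lambda$. As in EMT, we consider trees of depth at most $\Delta$ in which no path tests a feature twice. A leaf is a pair $(\lambda,y)$ of a subcube and a predicted label.

The *weight* and *index* of a tree $t$ are
$$\alpha(t)=\prod_{(\lambda,y)}\underline\alpha(y,S_\lambda),\qquad \sigma(t)=\mathop{\bigcirc}_{(\lambda,y)}\underline\sigma(y,S_\lambda),$$
where the products run over its leaves in order. Weights lie in a commutative semiring $R$. Indices lie in a monoid $(I\cup\{\bot\},\circ)$, where the absorbing element $\bot$ means "out of range". We call $W=|I|$ the *volume*.

Tensors $I\to R$ form a semiring under pointwise addition $\oplus$ and convolution $\otimes$, with the index $\bot$ discarded. The *model behavior tensor* has the entry $\sum_{t:\sigma(t)=v}\alpha(t)$ at $v\in I$. ADTC asks for the sum of the entries that satisfy a given constraint. Trees that satisfy the constraint are *good*.

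Our lower bounds use *group error constraints*. The sample is partitioned into $d$ groups of at most $m$ records, and a tree is good if it makes at most $e_i$ errors on group $i$, for every $i$. The volume is $(m+1)^d$. For $d=1$, the good trees form an ordinary Rashomon set.

### 2.3 Our problem: the circuit complexity of ADTC

**Definition 1 (Circuit for ADTC).** Fix the sample, the depth, the metrics, and the constraint. A *circuit for ADTC* has the leaf weights $\underline\alpha(y,S_\lambda)$ and constants of $R$ as inputs. It has binary sum and product gates, and it outputs the value of ADTC for every choice of leaf weights.

The circuit may depend arbitrarily on the sample and the constraint. In particular, pruning infeasible subproblems and skipping empty cells cost nothing.

For $n\ge2$ and $1\le\Delta\le n$, define
$$B(n,\Delta,W)=\frac{Wn^\Delta}{(\Delta-j)!},\qquad j=\min\{\Delta,\lceil\log_nW\rceil\}.$$
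This agrees with (1) up to a factor $2^{O(\Delta)}$, because $(\Delta/\mathrm e)^j\le\Delta!/(\Delta-j)!\le\Delta^j$ and $\binom n\Delta\le n^\Delta/\Delta!\le \mathrm e^\Delta\binom n\Delta$.

Each gate *produces* a set of monomials. A variable produces itself, the constant $\mathbf 0$ produces nothing, and any other constant produces the empty monomial. A sum gate takes the union of its input sets, and a product gate takes all pairwise products. Every monomial produced at the output has a *parse tree*, obtained by unfolding the circuit and keeping one input of each sum gate and both inputs of each product gate.

**Definition 2 (Representation).** Let $\mathcal A$ be a nonempty set of multilinear monomials of the same degree $s$. A circuit *represents* $\mathcal A$ if its output produces every member of $\mathcal A$, and every other monomial it produces has degree greater than $s$.

**Lemma 1 (Standard; cf. [14]).** *Over the counting or min-plus semiring, suppose that a circuit computes the same function as a sum of the monomials of $\mathcal A$, each taken at least once. Then it represents $\mathcal A$.*

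*Proof.* Polynomials that agree on all natural inputs are identical, and nothing cancels. This settles the counting case.

In the min-plus case, let $b$ be a produced monomial. Set its variables to $0$ and all others to $\infty$. The output is finite, so a member of $\mathcal A$ divides $b$. Hence $b\in\mathcal A$ or $\deg b>s$.

Now let $a\in\mathcal A$. Set its variables to $1$ and all others to $\infty$. The output is $s$. Since constants are nonnegative, some produced monomial of degree at most $s$ uses only variables of $a$. By the previous paragraph, it equals $a$. ∎

## 3 Efficient Algorithm

### 3.1 ADTC without convolutions

For a subcube $\rho$ of codimension $i\le\Delta$, let $T_\rho$ be the tensor of the subtrees at $\rho$ with depth at most $\Delta-i$. Let $E_\rho$ be the tensor of the two possible leaves at $\rho$. The recurrence of EMT is
$$T_\rho=E_\rho\oplus\bigoplus_f T_{\rho_{f=1}}\otimes T_{\rho_{f=0}},\tag{2}$$
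where $f$ ranges over the free features and the sum is omitted if $i=\Delta$.

A convolution evaluated from its definition can take $\Theta(W^2)$ operations. The proof sketch of Theorem 2 in [1] counts only the $W$ entries of a tensor, so its time bound needs another step when $d$ is unbounded. The technique of [10] supplies this step.

**Definition 3 (Procedure Pass).** For a tensor $X$, let
$$\mathsf{Pass}(X,\rho)=(X\otimes E_\rho)\oplus\bigoplus_f\mathsf{Pass}\big(\mathsf{Pass}(X,\rho_{f=1}),\rho_{f=0}\big),$$
with the sum omitted at codimension $\Delta$.

**Lemma 2 (Correctness and cost of Pass).** *If $\rho$ has codimension $\Delta-j$, then $\mathsf{Pass}(X,\rho)$ computes $X\otimes T_\rho$ with $O(W(2n)^j)$ operations and stores $O(j+1)$ tensors.*

*Proof.* Correctness follows by induction from (2), associativity, and distributivity. There are at most $2(2n)^j$ calls. Since $E_\rho$ has at most two nonzero entries, each call can be charged $O(W)$ operations. Each level of recursion stores a constant number of tensors. ∎

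### 3.2 Caching the upper levels

**Theorem 1 (Upper bound).** *Let $n\ge2$ and $1\le\Delta\le n$. Over every commutative semiring, the model behavior tensor, and hence ADTC, can be computed with $O(\Delta2^\Delta B(n,\Delta,W))$ operations. If $W\ge n^\Delta$, the algorithm stores only $O(\Delta)$ tensors.*

*Proof.* Take $j$ as in the definition of $B$, and let $k=\Delta-j$. There are at most $(2n)^i/i!$ subcubes of codimension $i$.

First compute $T_\rho$ for each $\rho$ of codimension $k$ by calling Pass on the unit tensor. This takes $O(W(2n)^\Delta/k!)$ operations. If $k=0$, we are done after one call.

Otherwise $W\le n^j$. Evaluate (2) once for each subcube of codimension $k-1,\dots,0$, using ordinary convolutions. The cost is
$$O\Big(nW^2\sum_{i<k}\frac{(2n)^i}{i!}\Big)=O\Big(\frac{2^kn^kW^2}{(k-1)!}\Big)=O\Big(k2^k\frac{Wn^\Delta}{k!}\Big).\qquad∎$$

## 4 Lower Bound

We first study a simpler problem about colored partitions of a cube (Sec. 4.1). A product gate splits such a partition into three parts, and it fixes the region and the weight of each part. We bound the probability that a random partition matches the regions (Sec. 4.2) and the weights (Sec. 4.3). This bounds the number of gates (Sec. 4.4). Finally, we embed the problem in ADTC (Sec. 4.5).

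### 4.1 Colored shapes

Fix integers $D\ge2$, $N\ge768D$, and $2\le c\le N$. A *block* is a subcube of $\{0,1\}^N$ of codimension $D$.

**Definition 4 (Colored shape).** A *shape* is a complete decision tree of depth $D$ on $N$ features, with unlabeled leaves and no repeated feature on a path. Its leaves partition the cube into $2^D$ blocks. A *coloring* gives each of these blocks $\rho$ a color $q(\rho)\in\{1,\dots,c\}$. The monomial of the colored shape is $\prod_\rho x_{\rho,q(\rho)}$.

In a *random shape*, each node independently chooses a uniform feature among those not tested above it. In a *random coloring*, the colors are independent and uniform.

Let $w(\rho,q)\in\mathbb Z^d$ be weights. For a divisor $u$ of the monomial of a colored shape, the *region* of $u$ is the union of its blocks, and $w(u)$ is the sum of the weights of its variables. Let $\mathcal A(w,e)$ be the set of monomials $a$ of colored shapes with $w(a)\le e$. We call $a$ *tight* if $w(a)=e$.

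**Lemma 3 (Exchange).** *Let a circuit represent $\mathcal A(w,e)$. If a gate contributes factors $u$ and $u'$ in parse trees of tight monomials, then $u$ and $u'$ have the same region and the same weight.*

*Proof.* Write the tight monomials as $uv$ and $u'v'$. Exchanging the subtrees at the gate shows that $u'v$ and $uv'$ are produced. Their degrees are at least $2^D$ and sum to $2\cdot2^D$, so both belong to $\mathcal A(w,e)$. Hence the regions of $u$ and $u'$ both equal the complement of the region of $v$. Moreover, $w(u'v)\le e=w(uv)$ gives $w(u')\le w(u)$. The reverse inequality is symmetric. ∎

### 4.2 Regions of a random shape

Let $\|z\|$ be the distance from $z$ to the nearest integer, and put $\nu=N/384\ge2D$. For $z\in2^{-D}\mathbb Z$, define
$$\psi(z)=\begin{cases}1&\text{if }z\in\mathbb Z,\\ \nu^{-1}\log(1/\|z\|)&\text{otherwise,}\end{cases}\qquad\Psi(z)=\prod_{i\ge0}\psi(2^iz).$$
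For a noninteger $z$, we have $1\le\log(1/\|z\|)\le D$, so $\psi(z)\le1/2$. We need two properties:
$$\|z\|\ge\|z'\|/2\ \Longrightarrow\ \psi(z)\le2\psi(z'),\tag{3}$$
$$\Psi(z)\Psi(z')\le\Psi(z+z').\tag{4}$$

Property (3) is trivial if $z'$ is an integer. Otherwise it follows from $\log(1/\|z\|)\le\log(1/\|z'\|)+1\le2\log(1/\|z'\|)$.

For (4), it suffices to show $\psi(z)\psi(z')\le\psi(z+z')$. This is an equality if either argument is an integer. Otherwise assume $\|z\|\ge\|z'\|$. Then $\|z\|\ge\|z+z'\|/2$, and we combine (3) with $\psi(z')\le1/2$.

**Lemma 4 (Region lemma).** *Let $U\subseteq\{0,1\}^N$ have density $\mu\in2^{-D}\mathbb Z$. The probability that $U$ is a union of blocks of a random shape is at most $\Psi(\mu)$.*

*Proof.* Let $\rho$ be a subcube of codimension at most $D$, and let $U\subseteq\rho$ have relative density $\mu$. Grow a random shape from $\rho$ down to codimension $D$. Let $p$ be the probability that $U$ is a union of its blocks. If $p>0$, then $\mu\in2^{-D}\mathbb Z$. If $\mu\in\{0,1\}$, then $p=1=\Psi(\mu)$.

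We prove by downward induction on the codimension that
$$p\le\Psi(\mu)/16\qquad\text{whenever }p>0\text{ and }0<\mu<1.$$
At codimension $D$, this is vacuous. For the induction step, complementing $U$ within $\rho$ changes neither side, so assume $\mu\le1/2$.

For a free feature $f$, let $\mu_0,\mu_1$ be the densities and $p_0,p_1$ the probabilities in $\rho_{f=0}$ and $\rho_{f=1}$. Then $\mu_0+\mu_1=2\mu$, and $p$ is the average of $p_0p_1$ over the $N'\ge N/2$ free features. Only features with $p_0p_1>0$ contribute. Call $f$ *biased* if $\min\{\mu_0,\mu_1\}<\mu/2$.

*Biased features.* A uniform point of $U$ has entropy $N'-\log(1/\mu)$. A biased coordinate of this point takes one of its values with probability below $1/4$, so its entropy is below $5/6$. By subadditivity of entropy, at most $6\log(1/\mu)$ features are biased. Their fraction is therefore at most $12\nu\psi(\mu)/N=\psi(\mu)/32$. By induction and (4), each has $p_0p_1\le\Psi(2\mu)$. Together they contribute at most $\psi(\mu)\Psi(2\mu)/32=\Psi(\mu)/32$.

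*Other features.* Here $\mu/2\le\mu_b\le3\mu/2\le1-\mu/2$ for both $b$. Thus $0<\mu_b<1$, and (3) gives $\psi(\mu_b)\le2\psi(\mu)$. Property (3) also gives $\psi(\mu)\le2\psi(2\mu)$. By induction and (4),
$$p_0p_1\le\frac{\psi(\mu_0)\psi(\mu_1)\Psi(2\mu_0)\Psi(2\mu_1)}{256}\le\frac{8\,\psi(\mu)\psi(2\mu)\Psi(4\mu)}{256}=\frac{\Psi(\mu)}{32}.$$
Adding the two contributions completes the induction. ∎

For example, $\Psi(2^{-k})=k!/\nu^k$. The factor $k!$ counts the orders in which a subcube can be reached, which is the saving that caching exploits. A stretch of alternating binary digits of $\mu$ contributes no such factorial.

### 4.3 Weights of a random coloring

**Definition 5 (Random weights).** A random weight function $w$ is *$Q$-generic* if, for every fixed shape, the vectors $w(\rho,q)$ for its blocks $\rho$ and all colors $q$ are independent, and none takes any value with probability above $1/Q$.

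Put
$$\eta=2^{2D+5}/Q,\qquad\beta(\ell)=c^{-\lfloor\ell/4\rfloor}+\eta.$$
For fixed $w$, call a shape *spread* if, for every $\ell$ and every set of $\ell$ of its blocks, the total weight of these blocks under a random coloring takes each value with probability at most $\beta(\ell)$.

**Lemma 5 (Spreading).** *A $Q$-generic weight function has an outcome for which a random shape is spread with probability at least $2/3$.*

*Proof.* By averaging, it suffices to show that each fixed shape is spread with probability at least $2/3$ over $w$.

Fix a set of $2g$ of its blocks and add them one at a time in a fixed order. Let $Y$ be the current total weight under a random coloring, and let $Y'$ be the total under an independent coloring. Write $\kappa=\Pr[Y=Y']$, so initially $\kappa=1$. Adding an independent summand never increases the collision probability. More precisely, adding a block $\rho$ replaces $\kappa$ by
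$$\frac\kappa c+\frac1{c^2}\sum_{q\ne q'}\Pr\big[Y-Y'=w(\rho,q')-w(\rho,q)\big].$$
Given the weights of the earlier blocks, the second term has expectation at most $1/Q$. Call the step *bad* if this term exceeds $\eta/2=4^{D+2}/Q$. By Markov's inequality, each step is bad with conditional probability at most $4^{-D-2}$.

Thus at least $g$ steps are bad with probability at most $\binom{2g}g4^{-(D+2)g}\le4^{-(D+1)g}$. There are at most $4^{Dg}$ sets of $2g$ blocks. With probability at least $1-\sum_{g\ge1}4^{-g}=2/3$, every such set, for every $g$, has at least $g$ steps that are not bad.

A step that is not bad replaces $\kappa$ by at most $\kappa/c+\eta/2$. Since $c\ge2$, every set of $2g$ blocks then has collision probability at most $c^{-g}+\eta$.

Finally, a set of $\ell\ge4$ blocks contains two disjoint sets of $2\lfloor\ell/4\rfloor$ blocks. Their weights $Y_1,Y_2$ are independent under a random coloring. By Cauchy–Schwarz, for every $v$,
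$$\Pr[Y_1+Y_2=v]=\sum_z\Pr[Y_1=z]\Pr[Y_2=v-z]\le\beta(\ell).$$
Adding the remaining blocks preserves this bound. For $\ell<4$, the bound is trivial. ∎

### 4.4 Counting product gates

Define
$$\Gamma=\max_{\ell\in\{1,2,\dots\}}N^{\log\ell}\,c^{-\lfloor\ell/4\rfloor}\ \ge1.$$
If $c=N$, then $\Gamma\le N^2$. If $c=2$, then $\Gamma=N^{O(\log\log N)}$.

**Lemma 6 (Complexity of colored shapes).** *Let $N<W\le c^{2^D/24}$ and $1\le Q\le W$. Let $w$ be $Q$-generic, and suppose that the weights of colored shapes always lie in a fixed set of $W$ vectors. Then, for some outcome $w$ and some $e$, the set $\mathcal A(w,e)$ contains a tight monomial, and every circuit representing it has at least*
$$\frac{B(N,D,W)}{(2^DN)^{O(1)}}\Big(\frac Q{\Gamma W}\Big)^3$$
*product gates.*

*Proof.* Fix $w$ as in Lemma 5. By the pigeonhole principle, there is an $e$ such that a random colored shape is both spread and tight with probability at least $2/(3W)$. Put
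$$h=\min\{D,\lceil\log_NW\rceil\}\ge2,\qquad k=D-h.$$

*(1) Choosing a gate.* Fix a parse tree for each tight monomial. Start at its root, and move to a child of degree at least $2^h/3$ for as long as there is one. Inputs have degree at most $1<2^h/3$, and sum gates preserve degree. So the walk stops at a product gate, to which we *charge* the monomial.

Let the two factors have degrees $\ell_1\ge\ell_2$, and put $\ell_3=2^D-\ell_1-\ell_2$. Since $\ell_1<2^h/3\le\ell_1+\ell_2$, we have
$$\ell_1,\ell_3\ge2^h/6,\qquad1\le\ell_2<2^h/3.$$

Now fix a gate to which something is charged. By Lemma 3, applied to its two inputs, the gate determines the regions $U_1,U_2$ and the weights of both factors. It therefore also determines the degrees, the remaining region $U_3$, and the remaining weight.

If a colored shape is charged to this gate, then each $U_i$ is a union of $\ell_i$ of its blocks, and these blocks have a prescribed total weight. Given the shape, the colorings of the three regions are independent. Let $\mu=(\ell_1+\ell_2)/2^D$ be the density of $U_1\cup U_2$. By Lemma 4, the probability that a random colored shape is spread, tight, and charged to this gate is at most
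$$\Psi(\mu)\,\beta(\ell_1)\beta(\ell_2)\beta(\ell_3).\tag{5}$$

*(2) The region factor.* We have $2^k\mu=1/3+\delta$, where $0\le\delta<\ell_2/2^h<1/3$.

- For $0\le i\le k$, we have $\|2^i\mu\|\ge2^{i-k}/3$. Hence $\psi(2^i\mu)\le(k-i+2)/\nu$.
- For integers $r$ with $1\le r\le h-\log\ell_2-4$, we have $\|2^{k+r}\mu\|\ge1/3-1/16>1/4$. Hence $\psi(2^{k+r}\mu)\le2/\nu$.

These cases cover at least $D-\log\ell_2-4$ factors of $\Psi(\mu)$, and all other factors are at most $1$. Since $1\le\nu=N/384$,
$$\Psi(\mu)\le768^D\,(k+2)!\;N^{4-D}\,N^{\log\ell_2}.\tag{6}$$

*(3) The weight factors.* Let $Z=2^{2D+6}N^3\Gamma W/Q$. Since $\ell_2\le2^h$ and $N^h\le NW$,
$$N^{\log\ell_2}\beta(\ell_2)\le\Gamma+N^h\eta\le Z.\tag{7}$$

Next let $\ell\ge2^h/6$ be an integer. If $N^h\ge W$, then
$$c^{-\lfloor\ell/4\rfloor}\le\Gamma N^{-\log\ell}\le\Gamma N^{3-h}\le\Gamma N^3/W.$$
Otherwise $h=D$, and $c^{-\lfloor\ell/4\rfloor}\le c^{1-2^D/24}\le N/W$. In both cases, adding $\eta$ gives
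$$\beta(\ell_1),\ \beta(\ell_3)\le Z/W.\tag{8}$$

By (6)–(8), the probability (5) is at most $768^D(k+2)!\,N^{4-D}Z^3/W^2$. The charged probabilities sum to at least $2/(3W)$. Therefore the number of product gates is at least
$$\frac23\cdot\frac{WN^D}{k!}\cdot\frac1{768^D(k+1)(k+2)N^4Z^3}.$$
Since $WN^D/k!=B(N,D,W)$, this is the stated bound. ∎

### 4.5 Putting it together

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ with the following property. Suppose that*
$$d\ge1,\quad\Delta\ge3,\quad n\ge1600\Delta,\quad m\ge(2^\Delta n)^C,\quad W=(m+1)^d\le n^{2^\Delta/100}.$$
*Then there are a sample on $n$ features, with $d$ groups of at most $m$ records, and a group error constraint, such that every circuit for ADTC over the counting or min-plus semiring has at least*
$$B(n,\Delta,W)\big/(2^\Delta n)^{Cd}$$
*gates.*

*Proof.* Let $D=\Delta-1$ and $N=c=\lfloor n/2\rfloor$. Designate $N$ *top features*, on which blocks are defined, and $N$ other features $g_1,\dots,g_N$.

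*(1) The sample.* Choose $X\subseteq\{0,1\}^n$ meeting every subcube of codimension $\Delta+1$. Random sampling and a union bound give $|X|=O(2^\Delta\Delta\log n)$. For large $C$, we have $K=\lfloor m/(N|X|)\rfloor\ge1$.

All records have label $0$. Put one record at each point of $X$ into group 1. Then, for each $x\in X$ and color $q$, independently draw $\xi(x,q)$ uniformly from $\{0,\dots,K-1\}^d$. Add $\xi_i(x,q)$ records to group $i$. These records agree with $x$ on the top features, have $g_q=1$, and have all other features equal to $0$. Each group has at most $N|X|K\le m$ records.

Let $w_i(\rho,q)$ be the number of records of group $i$ in $\rho_{g_q=1}$. Then $w(\rho,q)$ is a constant plus the nonempty sum $\sum_{x\in X\cap\rho}\xi(x,q)$. For a fixed shape, these sums use disjoint sets of random variables. Hence $w$ is $Q$-generic for $Q=K^d$. The weights of colored shapes lie in $\{0,\dots,m\}^d$.

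We have $W>N$, and $c\ge\sqrt n$ gives $W\le c^{2^D/24}$. So Lemma 6 applies. Fix its outcome, and use its vector $e$ as the error thresholds.

*(2) The reduction.* If $\lambda\not\subseteq\lambda'$ are subcubes of codimension at most $\Delta$, then $\lambda\setminus\lambda'$ contains a point of $X$. Thus distinct subcubes contain distinct sets of records, and we may assign their leaf weights independently. For every block $\rho$ and color $q$, give the leaf $(\rho_{g_q=1},1)$ the weight $x_{\rho,q}$ and the leaf $(\rho_{g_q=0},0)$ the weight $\mathbf 1$. Give all other leaves the weight $\mathbf 0$.

Consider a tree with no leaf of weight $\mathbf 0$. Restrict it by setting all features other than the top features to $1$. Exactly its leaves labeled $1$ remain, and they form a shape. So the weight of the tree is the monomial $a$ of a colored shape. The tree errs exactly on the records that reach a leaf labeled $1$, so its error vector is $w(a)$. Conversely, every colored shape arises by testing $g_{q(\rho)}$ below each block $\rho$.

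After this substitution, a circuit for ADTC therefore represents $\mathcal A(w,e)$, by Lemma 1.

*(3) The bound.* We have $\Gamma\le N^2$ and $W/Q\le(2N|X|)^d=(2^\Delta n)^{O(d)}$. Let $j$ and $h$ be the parameters in $B(n,\Delta,W)$ and $B(N,D,W)$, respectively. Then $h\ge j-1$, so $D-h\le\Delta-j$. Together with $N\ge n/3$, this gives
$$B(N,D,W)\ge B(n,\Delta,W)/(3^\Delta n).$$
Lemma 6 now proves the theorem. ∎

The thresholds can also be made near-optimal. Adding to each group $\lceil m/\varepsilon\rceil$ pairs of records with equal features and opposite labels shifts every tree's error by the same amount. After shifting the thresholds too, the good trees are unchanged, and each threshold is at most $1+\varepsilon$ times the least error on its group. The groups grow by a factor $O(1+1/\varepsilon)$.

## 5 Extensions

Theorem 2 uses arbitrary leaf weights, as the definition of ADTC allows. The pseudocode in [1] treats the special case
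$$\alpha(t)=\prod_{r\in S}z_{r,t(r)},$$
with one weight for each record $r$ and predicted label. Over the min-plus semiring, this asks for the least total loss of a good tree. A circuit that reads the variables $z_{r,y}$ need not combine them leaf by leaf, so Theorem 2 does not apply directly. We show that a quadratic dependence on the volume can still be necessary.

### 5.1 Recovering a colored shape from predictions

Let $N=768D$ and $c=2$, and write labels as $\pm1$. Let $V$ be the set of pairs $(\rho,q)$ of a block and a color, so $|V|\le2\cdot3^N$. By the Gilbert–Varshamov bound, we can give these pairs binary codewords of a common length $D'=O(D)$ with pairwise distances greater than $D$. In particular, $D'>D$.

To the $N$ top features, add four disjoint *pools* of features, each a copy of $\{1,\dots,D'\}\times\{0,1\}$. There is one pool for each combination of a parity and a color. The *parity* of a block is the parity of the number of features that it fixes to $1$.

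If $(\rho,q)$ has codeword $b$, its *tag* $J(\rho,q)$ is the set $\{(i,b_i):1\le i\le D'\}$ in the pool for the parity of $\rho$ and the color $q$. Put $n=N+8D'$ and $\Delta=D+D'$. The union of any two distinct tags has more than $\Delta$ features.

Write $\chi_J(x)=(-1)^{\sum_{f\in J}x_f}$. For a tree $t$ of depth at most $\Delta$, define $\Lambda(t)\in\mathbb R^V$ by
$$\Lambda_{\rho,q}(t)=2^{D-n}\sum_{x\in\{0,1\}^n}t(x)\,1_\rho(x)\,\chi_{J(\rho,q)}(x).$$

**Lemma 7 (Decoding).** *The coordinates of $\Lambda(t)$ sum to at most $2^D$. The vectors $\Lambda(t)$ that attain equality are exactly the exponent vectors of colored shapes.*

*Proof.* A leaf $(\lambda,y)$ contributes zero to $\Lambda_{\rho,q}$ unless $\lambda$ fixes all of $J(\rho,q)$. This can happen for at most one pair $(\rho,q)$. The contribution is then at most $2^{D-n}|\lambda|$, with equality exactly when $\lambda\subseteq\rho$ and $y$ is the value of $\chi_{J(\rho,q)}$ on $\lambda$. Summing over the leaves proves the inequality.

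Suppose that equality holds. Since $\Delta=D+D'$, every leaf fixes precisely the features of a block $\rho$ and of one of its tags $J(\rho,q)$.

We claim that no pool feature is tested above a top feature. Otherwise, take a node testing a pool feature $f$, and a deepest descendant that tests a top feature. Leaves on the two sides of this descendant have blocks of opposite parity. Their tags lie in different pools, yet both contain $f$. This is a contradiction.

The first $D$ levels therefore form a shape. Below a block $\rho$, the first feature tested determines a pool, and hence one color $q$ for all leaves below $\rho$. These leaves contribute exactly $1$ to $\Lambda_{\rho,q}$. Thus $\Lambda(t)$ is the exponent vector of a colored shape.

Conversely, given a colored shape, the tree that computes $\chi_{J(\rho,q(\rho))}$ below each block $\rho$ has the required vector. ∎

### 5.2 A quadratic bound for per-record weights

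**Theorem 3 (Per-record weights).** *Fix $d\ge1$. For infinitely many $m$, there are a binary-labeled sample with $n=O(\log m/\log\log m)$ features and $d$ groups of at most $m$ records, a depth $\Delta$, and a group error constraint, such that the following hold for circuits in the variables $z_{r,y}$.*

1. *Over the counting or min-plus semiring, ADTC requires $m^{2d-o(1)}$ gates, and $m^{2d+o(1)}$ gates suffice.*
2. *Without the constraint, $m^{1+o(1)}$ gates suffice.*
3. *Over $\mathbb Q$, the constrained problem has circuits with $m^{d+o(1)}$ gates.*

*Proof.* Use the construction of Sec. 5.1 with $D$ large. Put
$$K=\lfloor N^{D/d}/2^D\rfloor,\qquad Q=K^d,\qquad W=(2^DK)^d\le N^D.$$
Then $\log K=\Theta(D\log D)$. Draw all $w(\rho,q)$ independently and uniformly from $\{0,\dots,K-1\}^d$. The hypotheses of Lemma 6 hold for large $D$.

For $h=\lceil\log_NW\rceil\le D$, we have $(D-h)!\le N^{D-h}$, so $B(N,D,W)\ge WN^h\ge W^2$. Also $\Gamma W/Q=2^{O(D)}$. Lemma 6 therefore gives $w$ and $e$ such that
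$$\text{every circuit representing }\mathcal A(w,e)\text{ has at least }K^{2d}\,2^{-O(D)}\text{ gates.}\tag{9}$$

*(1) The sample.* For $x\in\{0,1\}^n$, let
$$\omega_i(x)=\sum_{(\rho,q)\in V}w_i(\rho,q)\,1_\rho(x)\,\chi_{J(\rho,q)}(x).$$
At each $x$, give group $i$ one record of each label, and $|\omega_i(x)|$ further records of label $-\operatorname{sgn}\omega_i(x)$. Each group has at most $m:=2^n(2+|V|K)=2^{O(D)}K$ records. Hence $K=m^{1-o(1)}$ and $n=O(\log m/\log\log m)$.

The error of $t$ on group $i$ is
$$\sum_x\Big(1+\frac{|\omega_i(x)|+\omega_i(x)t(x)}2\Big)=\text{const}_i+2^{n-D-1}\langle w_i,\Lambda(t)\rangle.$$
Choose the thresholds so that $t$ is good exactly when $\langle w_i,\Lambda(t)\rangle\le e_i$ for all $i$.

*(2) Pruning a circuit.* The monomials $\alpha(t)$ are multilinear of degree $|S|$. By Lemma 1, a circuit for this instance represents the set of monomials of good trees. Every point of the cube carries a record, so $\Lambda(t)$ is a linear function of the exponent vector of $\alpha(t)$. We use $\Lambda$ for this linear map as well.

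First eliminate all gates that produce nothing. For any linear function $L$ of exponent vectors, we can prune the circuit so that it produces only the monomials maximizing $L$: at each sum gate, discard an input if its maximum is strictly smaller than that of the other input.

Do this first with $L=-\deg$, and then with $L$ equal to the sum of the coordinates of $\Lambda$. Delete the gates that no longer reach the output. Since $\mathcal A(w,e)$ is nonempty, Lemma 7 shows that the second maximum is $2^D$. It also shows that $\Lambda$ maps the remaining monomials onto the exponent vectors of $\mathcal A(w,e)$.

*(3) Changing variables.* For a gate or input $g$, let $A_g\subseteq\mathbb R^V$ be the image under $\Lambda$ of what $g$ produces. Inputs give singletons, sum gates give unions, and product gates give sumsets. A translate of each $A_g$ lies in the output set, which is contained in $\{0,1\}^V$. Thus, if $a_g$ is the coordinatewise minimum of $A_g$, then $A_g-a_g\subseteq\{0,1\}^V$.

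We build a circuit in the variables $x_{\rho,q}$ that produces the exponent set $A_g-a_g$ for each $g$:

- Inputs become the constant $\mathbf 1$.
- Product gates are unchanged, since coordinatewise minima add.
- At a sum gate $g$, each input $g'$ is first multiplied by the monomial with exponent vector $a_{g'}-a_g\in\{0,1\}^V$.

Finally, multiply the output by the monomial with exponent vector $a_{\mathrm{out}}$. The new circuit represents $\mathcal A(w,e)$ and is larger by a factor of at most $O(|V|)=2^{O(D)}$. By (9), the original circuit has at least $K^{2d}2^{-O(D)}=m^{2d-o(1)}$ gates.

*(4) The upper bounds.* There are $3^n=m^{o(1)}$ subcubes, so all leaf weights can be computed with $m^{1+o(1)}$ gates. Evaluating (2) once per subcube takes $m^{2d+o(1)}$ further gates with the error tensor, and $m^{o(1)}$ without it.

Over $\mathbb Q$, regard the error tensor as a polynomial in $d$ indeterminates, of degree at most $m$ in each. Evaluate it at every point of $\{0,\dots,m\}^d$ by the scalar form of (2), using $m^{o(1)}$ gates per point. By interpolation, the answer is a fixed rational linear combination of these values. ∎

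## 6 Conclusion

Within the range of Theorem 2, the worst-case counting and min-plus circuit complexity of ADTC is $Wn^\Delta/(\Delta-j)!$, up to a factor $(2^\Delta n)^{O(d)}$. Each factor $n$ in the tensor volume removes the benefit of caching from one more level of the tree, until none remains at $W=n^\Delta$.

We have not determined the exact bound for $n<1600\Delta$. For per-record weights, we proved the extreme exponent $2d$ but not the whole curve (1). It also remains open whether algorithms that branch on the weights can beat (1) for min-plus queries.
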